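# A Short Proof of the Minimax Rate for Distributed Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Suresh, Yu, Kumar and McMahan showed that when $n$ clients hold vectors in the $d$-dimensional unit ball and send $c$ bits in total in expectation, the minimax mean squared error (MSE) for their mean is $\Theta(\min(1,d/c))$, provided that $n$ is large enough and $c$ is at most a small multiple of $nd$. Their lower bound rests on a theorem about distributed statistical estimation. We give a short, self-contained proof that avoids that theorem. The clients are split into about $c/d$ groups, and each group holds copies of one random vector. The bound then follows from additivity of variance and the inequalities of Kraft and Jensen. We take messages to be self-delimiting, and show that some such convention is necessary. The proof works for every $n$ and every $c\le nd$. It also gives the rate $\Theta(4^{-c/(nd)}/n)$ for $c\ge nd$, and both rates hold for interactive blackboard protocols.

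## 1 Introduction

### 1.1 Background

Suppose that client $i$ holds a vector $X_i\in\mathbb R^d$, for $1\le i\le n$, and write $X^n=(X_1,\dots,X_n)$. In *distributed mean estimation*, a server uses short messages from the clients to approximate

$$\bar X \overset{\text{def}}{=} \frac1n\sum_{i=1}^n X_i .$$

This is the averaging step of distributed gradient descent, of $k$-means and of power iteration. Suresh et al. determined the best trade-off between its error and its communication cost when the cost is below a small multiple of $nd$. The result is Theorem 1 of both their paper [1] and the corresponding patent [2].

The difficult half is the lower bound. They deduce it from a result of Zhang, Duchi, Jordan and Wainwright [3], in which the clients hold i.i.d. samples and the server estimates the mean of the underlying distribution. The theorem itself, however, concerns worst-case inputs. We may therefore give many clients the same vector, and doing so makes the statistical problem unnecessary.

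### 1.2 Model

We use the notation of [1, 2]. Let $S^d$ be the Euclidean unit ball. A protocol $\pi$ may use public and private randomness. We write $\omega$ for all of this randomness, which is independent of the data. Each client sends one binary string, computed from its own vector and the randomness available to it, and the server outputs an estimate $\hat{\bar X}$. All maps are measurable.

Let $\Pi(c)$ consist of the protocols that send at most $c$ bits in total, in expectation over $\omega$, on every input from $(S^d)^n$. Define

$$\mathcal E(\pi,S^d)\overset{\text{def}}{=}\sup_{X^n\in (S^d)^n}\mathbb E\|\hat{\bar X}-\bar X\|_2^2,
\qquad
\mathcal E(\Pi(c),S^d)\overset{\text{def}}{=}\inf_{\pi\in\Pi(c)}\mathcal E(\pi,S^d).$$

Messages are *self-delimiting*: for each fixed $\omega$, no possible message of a client is a proper prefix of another. This allows a client to stay silent at no cost on the basis of $\omega$, as in the sampling protocol of [1, 2]. The convention is not spelled out there, but one is needed whenever the entropy of a message is bounded by its length. Section 4.3 shows that it can be relaxed, and that the theorem of [1, 2] is false if it is dropped altogether.

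The *transcript* $T$ is the concatenation of the messages, and $|T|$ is its length. Given $\omega$, the messages can be read off from $T$ one after another, so $\hat{\bar X}$ is a function of $(T,\omega)$. For each fixed $\omega$, two properties are immediate.

- **(P1)** The possible transcripts form a prefix-free set.
- **(P2)** The inputs that produce a given transcript form a product set $A_1\times\dots\times A_n$.

Property (P1) gives Kraft's inequality $\sum_\tau 2^{-|\tau|}\le1$, where $\tau$ runs over the possible transcripts. Indeed, an infinite sequence of fair bits begins with at most one of them.

### 1.3 Results and discussion

#### 1.3.1 Algorithm

The upper bound uses stochastic rounding and client sampling, as in [1, 2]. We write the rounded coordinates in unary, which replaces their histogram, arithmetic code and entropy estimate by the inequality $\|x\|_1\le\sqrt d\,\|x\|_2$. This part is not new. Alistarh et al. [4] encode rounded coordinates with Elias codes, and Albasyoni et al. [5] use unary codes. We include the short analysis to keep the proof complete.

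#### 1.3.2 Minimax MSE

The main result is the following, with $d/0$ read as $\infty$.

**Theorem 1.** *In the model of Section 1.2, for all $n,d\ge1$ and $0\le c\le nd$,*

$$\frac1{176}\min\Big(1,\frac dc\Big)\le \mathcal E(\Pi(c),S^d)\le 4\min\Big(1,\frac dc\Big).$$

The theorem of [1, 2] asserts this rate for $c\le ndt$ and $n\ge 1/t$, with some universal $t<1$. It follows from Theorem 1 with any $t\in(0,1)$. Larger budgets are left open in [1, Section 6], and the same argument covers them.

**Theorem 2.** *In the model of Section 1.2, for all $n,d\ge1$ and $c\ge nd$,*

$$\frac{4^{-c/(nd)}}{22\,n}\le \mathcal E(\Pi(c),S^d)\le \frac{80\cdot 4^{-c/(nd)}}{n}.$$

**Proofs through statistical estimation.** The bound of [3] draws the data from a distribution with a hidden parameter. A strong data processing inequality then shows that each transmitted bit reveals little about that parameter. Xu and Raginsky [6] gave a much shorter derivation. It uses the strong data processing constant of the binary symmetric channel, tensorization of that constant, a Fano-type inequality and a binomial tail bound. Other approaches combine Fisher information bounds with the van Trees inequality [7, 8], or use an Assouad-type argument [9]. To reach the theorem of [1, 2], each must be followed by a comparison of the population mean with the empirical mean. That comparison is where the restrictions involving $t$ arise.

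The proof below has no hidden parameter, so it needs neither a contraction inequality nor the final comparison. It passes from bits to squared error by one application of Jensen's inequality. It bypasses the statistical bound of [3] and does not reprove it.

**The closest earlier argument.** Huang, Huang, Wang and Yi [10, Lemma 3.4] prove lower bounds for sparse inputs by observing that independent inputs remain independent given the transcript, so that their posterior variances add. (Our description follows Ye and Fan [11].) We use the same observation. With $n$ independent inputs it cannot certify an error above $1/n$, because the server achieves that by outputting the prior mean. We reach the larger error $d/c$ by using only about $c/d$ independent vectors and repeating each of them.

Repeating inputs is a familiar padding device, (P2) is the rectangle property of communication complexity [12], and Lemma 3 is a form of Shannon's lower bound in rate-distortion theory [13]. We claim none of these ingredients as new. The contribution is the short proof obtained by combining them.

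Section 2 proves the upper bound of Theorem 1 and Section 3 proves the lower bound. Section 4, which is not needed for Theorem 1, treats larger budgets and variants of the model.

## 2 Stochastic quantization with unary coding

Fix $p\in(0,1]$. In the protocol $\pi_p$, client $i$ rounds each number $\sqrt d\,X_i(j)$ at random to its floor or ceiling $Y_i(j)$, with probabilities chosen so that $\mathbb E Y_i(j)=\sqrt d\,X_i(j)$. The two possible values differ by at most one and never have opposite signs. Hence

$$\operatorname{Var}Y_i(j)\le\frac14,\qquad \mathbb E|Y_i(j)|=\sqrt d\,|X_i(j)|. \tag{1}$$

An integer $y$ is encoded by a sign bit, then $|y|$ ones, then a zero. This code is prefix-free. The client draws an independent Bernoulli($p$) variable $B_i$. It sends its $d$ codewords if $B_i=1$ and is silent otherwise. Different clients use independent randomness. The server outputs

$$\hat{\bar X}=\frac1n\sum_{i=1}^n W_i,\qquad W_i\overset{\text{def}}{=}\frac{B_iY_i}{p\sqrt d}.$$

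We bound the cost and then the error.

**Lemma 1.** *The protocol $\pi_p$ belongs to $\Pi(3ndp)$.*

*Proof.* By (1), the expected length of the $d$ codewords of client $i$ is $2d+\sqrt d\,\|X_i\|_1\le 3d$. They are sent with probability $p$. ∎

**Lemma 2.** $\mathcal E(\pi_p,S^d)\le 5/(4np)$.

*Proof.* The $W_i$ are independent and $\mathbb EW_i=X_i$. By (1), $\mathbb E\|Y_i\|_2^2\le d\|X_i\|_2^2+d/4\le 5d/4$. Therefore

$$\mathbb E\|\hat{\bar X}-\bar X\|_2^2=\frac1{n^2}\sum_{i=1}^n\mathbb E\|W_i-X_i\|_2^2\le\frac1{n^2}\sum_{i=1}^n\mathbb E\|W_i\|_2^2\le\frac5{4np}.\qquad ∎$$

Taking $p=c/(3nd)$ gives the trade-off.

**Corollary 1.** *For $0<c\le 3nd$, we have $\mathcal E(\Pi(c),S^d)\le 15d/(4c)$.*

## 3 Lower bounds

We first show that $c$ bits cannot describe a random point of an $N$-dimensional cube much more accurately than $2^{-c/N}$ per coordinate.

**Lemma 3.** *Let $U$ be uniform on $[-1,1]^N$ and independent of $\omega$. Let $T$ be a binary string determined by $(U,\omega)$ that satisfies (P1) and $\mathbb E|T|\le c$. Then for every $\mathbb R^N$-valued function $m$,*

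$$D\overset{\text{def}}{=}\mathbb E\|U-m(T,\omega)\|_2^2\ \ge\ \frac N{2e}\,4^{-c/N}.$$

*Proof.* Assume that $D<\infty$, and let $\lambda>0$. Since $\int_{\mathbb R} e^{-u^2}du<2$, every fixed $v\in\mathbb R^N$ satisfies

$$\mathbb E\,e^{-\lambda\|U-v\|_2^2}\le\Big(\frac12\int_{\mathbb R}e^{-\lambda u^2}du\Big)^N\le\lambda^{-N/2}. \tag{2}$$

Hence

$$\begin{aligned}
2^{-c}e^{-\lambda D}
&\overset{(a)}{\le}\mathbb E\Big[2^{-|T|}\,e^{-\lambda\|U-m(T,\omega)\|_2^2}\Big]\\
&\overset{(b)}{\le}\mathbb E_\omega\sum_\tau 2^{-|\tau|}\,\mathbb E_U\,e^{-\lambda\|U-m(\tau,\omega)\|_2^2}
\ \overset{(c)}{\le}\ \lambda^{-N/2}.
\end{aligned}$$

Here $(a)$ is Jensen's inequality together with $\mathbb E|T|\le c$. In $(b)$, the single term $\tau=T$ is bounded by the sum over all strings possible under $\omega$. Step $(c)$ uses (2) and Kraft's inequality.

Now take $\lambda=e\cdot4^{c/N}$. The right side becomes $2^{-c}e^{-N/2}$, so $\lambda D\ge N/2$. ∎

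**Theorem 3.** *For every $c\ge0$, every $\pi\in\Pi(c)$ and every integer $1\le k\le n$,*

$$\mathcal E(\pi,S^d)\ge\frac{4^{-c/(kd)}}{22\,k}.$$

*Proof.* Partition the clients into groups $G_1,\dots,G_k$, each of size at least $\lfloor n/k\rfloor$. Then $w_\ell\overset{\text{def}}{=}|G_\ell|/n\ge1/(2k)$. Let $U_1,\dots,U_k$ be independent and uniform on $[-1,1]^d$. Give every client in $G_\ell$ the vector $U_\ell/\sqrt d\in S^d$, so that

$$\bar X=\frac1{\sqrt d}\sum_{\ell=1}^k w_\ell U_\ell .$$

Fix $\omega$ and a transcript $\tau$. By (P2), the event $T=\tau$ says that $U_\ell/\sqrt d\in\bigcap_{i\in G_\ell}A_i$ for every $\ell$. This is a separate condition on each $U_\ell$, so the $U_\ell$ remain independent given $(T,\omega)$.

Put $m_\ell=\mathbb E[U_\ell\mid T,\omega]$. The worst-case error is at least the average error over these inputs, and so

$$\begin{aligned}
\mathcal E(\pi,S^d)\ \ge\ \mathbb E\|\hat{\bar X}-\bar X\|_2^2
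&\overset{(a)}{\ge}\frac1d\,\mathbb E\Big\|\sum_{\ell=1}^k w_\ell(U_\ell-m_\ell)\Big\|_2^2\\
&\overset{(b)}{=}\frac1d\sum_{\ell=1}^k w_\ell^2\,\mathbb E\|U_\ell-m_\ell\|_2^2\\
&\overset{(c)}{\ge}\frac1{4k^2d}\cdot\frac{kd}{2e}\,4^{-c/(kd)}.
\end{aligned}$$

Step $(a)$ holds because the conditional mean of $\bar X$ minimizes the MSE among functions of $(T,\omega)$. Step $(b)$ holds because the summands are conditionally independent and centered. Step $(c)$ uses $w_\ell\ge1/(2k)$ and Lemma 3 for $U=(U_1,\dots,U_k)$, with $N=kd$. Finally, $8e<22$. ∎

*Proof of Theorem 1.* Let $k=\max(1,\lceil c/d\rceil)$. Then $k\le n$, $c\le kd$ and $k\le2\max(1,c/d)$. Theorem 3 gives

$$\mathcal E(\Pi(c),S^d)\ge\frac1{88k}\ge\frac1{176}\min\Big(1,\frac dc\Big).$$

For the upper bound, use Corollary 1 if $c\ge d$. If $c<d$, the clients send nothing and the server outputs $0$, with error at most $1$. ∎

## 4 Larger budgets and other models

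### 4.1 More than one bit per coordinate

*Proof of Theorem 2.* The lower bound is Theorem 3 with $k=n$.

For the upper bound, put $b=c/(nd)$. Suppose first that $1\le b\le3$. The function $4^b/b$ is increasing on this interval, so it is at most $64/3$. Corollary 1 then bounds the error by $15/(4bn)\le80\cdot4^{-b}/n$.

Suppose now that $b>3$, and let $r=\lfloor b\rfloor-3$. Every client transmits, and it rounds $2^r\sqrt d\,X_i(j)$ in place of $\sqrt d\,X_i(j)$. An integer $y$ is encoded by a sign bit, then $\lfloor|y|/2^r\rfloor$ ones, then a zero, then the $r$ lowest bits of $|y|$. This is a Golomb code [14]. It is prefix-free and has length at most $|y|/2^r+r+2$. As in Lemma 1, the expected total cost is at most $(r+3)nd\le c$.

The server averages the vectors $Y_i/(2^r\sqrt d)$. These are independent, have means $X_i$, and each has MSE at most $4^{-r-1}$. The error is therefore at most $4^{-r-1}/n\le64\cdot4^{-b}/n$. ∎

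### 4.2 Interaction

In a blackboard protocol, the clients write bits that everyone can read, and the cost is the expected number of bits written. For fixed $\omega$, the bits written so far determine whether the protocol stops and, if not, who writes next. The next bit depends only on those bits and the writer's vector.

The stopping rule gives (P1). A complete transcript occurs exactly when each client's vector is consistent with the bits that client wrote, which gives (P2). Section 3 used only these properties and the fact that the estimate is a function of $(T,\omega)$. Our protocols can also be run on a blackboard, with the $B_i$ drawn from public randomness. Thus Theorems 1–3 hold for blackboard protocols with the same constants.

### 4.3 Message boundaries and silence

Suppose that messages are arbitrary strings whose ends are marked for free, but that whether a client is silent depends only on $\omega$. After each bit, insert a flag saying whether it is the last one. This makes the messages self-delimiting and doubles the cost. Apply Theorem 3 with budget $2c$ and $k=\max(1,\lceil c/d\rceil)$. It shows that Theorem 1 holds in this model too, with $704$ in place of $176$.

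If silence is free and may also depend on the data, the rate $\min(1,d/c)$ is false. To see this, choose a finite set $Q\subset S^d$ and a map $q:S^d\to Q$ with $\|q(x)-x\|_2^2\le1/d$ for all $x$. Let $K=|Q|$ and $n=Kd$. Public randomness gives the clients independent uniform labels $L_i\in Q$. Client $i$ sends one bit if $L_i=q(X_i)$ and is silent otherwise. The expected cost is $c=n/K=d$.

The server outputs $\frac Kn\sum L_i$, summed over the clients that spoke. This estimate has mean $\frac1n\sum_i q(X_i)$ and total variance at most $K/n=1/d$. Its MSE is therefore at most $2/d$, which tends to zero as $d$ grows, although $\min(1,d/c)=1$. For any fixed $t>0$, the conditions $c\le ndt$ and $n\ge1/t$ hold once $d$ is large. The theorem of [1, 2] must therefore be read as excluding free data-dependent silence.
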